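# A nonlinear PCA at the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Associative Composite (AAC) models extend Principal Component Analysis (PCA) by alternating projections on axes with restoration functions of one variable. Girard proved that their residual error vanishes after $n$ iterations, where $n$ is the dimension of the space. We show that, when the restoration functions are chosen jointly, their accuracy is governed by the intrinsic dimension $m$ of the data. For every distribution, $d$ iterations approach the best possible reconstruction from $d$ linear measurements. On a closed orientable $m$-dimensional manifold, the error can be made arbitrarily small if and only if $d\ge m+1$. With cubic splines on $M$ knots, the worst-case mean square error on $m$-dimensional data has the exact order $M^{-2(1/m-1/d)}$, with constants independent of $n$ and of the number of points. Finally, we exhibit a smooth curve on which additive models need all $n$ iterations to make the error arbitrarily small, whereas two composite iterations suffice.

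## 1 Problem statement

Let $X$ be a centered, square-integrable random vector in $\mathbb R^n$. A data set of $N$ points corresponds to the uniform law on these points. We ask how many iterations, and how many knots, an AAC model needs to approximate $X$. The answer is given in Section 2, and its relation to the iterative algorithm is discussed in Section 3.

### 1.1 Known properties of AAC models

The main theorem of Girard [8, Theorem 1] makes three assertions. The $d$-th iterated model is a $d$-dimensional manifold. Its residual error $R_d$ decreases with $d$ when each restoration function is fitted by least squares. Lastly, $R_n=0$. These properties were extended to random vectors by Girard and Iovleff [9, 10]. For a polynomial version of the model, Laparra et al. [13] state that the error does not exceed that of PCA.

PCA itself enjoys all these guarantees. They do not say whether data lying on a curve of $\mathbb R^{50}$, as in the example of [8], require two iterations or fifty. The restriction to functions of one variable has also been regarded as a limitation, and was abandoned for this reason in [14].

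### 1.2 Some related results

More is known when the reconstruction map is unrestricted. If the encoder is nonlinear as well, $m$ coordinates give an arbitrarily small mean square error on a compact $m$-dimensional manifold [12]. For linear encoders, Barański, Gutman and Śpiewak [3], improving on [2], proved that a generic map to $\mathbb R^d$ is almost surely injective once $d$ exceeds the Hausdorff dimension. They also observed that $d=1$ fails for a circle. For box dimension $m$, they showed in [4] that the inverse is pointwise Hölder with every exponent below $1-m/d$. That inverse is a general function of $d$ variables, and these results say nothing about AAC models or their number of knots. Other compositional decoders are studied in [6].

We use the injectivity theorem of [3] as it stands, and we borrow several classical ideas. Addressing a small box by a sum of univariate step functions goes back to Kolmogorov [11]; see also [16]. Our upper bound uses chaining, together with a small-ball estimate of the kind found in [3, 4]. Our lower bound counts sign patterns, as is done for neural networks [5, 18]. The usual count loses a logarithmic factor, which we remove by using the triangular structure of AAC models.

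## 2 Auto-Associative Composite models

### 2.1 Notations and Assumptions

**Definition 2.1** ([8]) *A $d$-th iterated AAC model, $1\le d\le n$, consists of axes $a^1,\dots,a^d\in\mathbb R^n$ and of $C^1$ restoration functions $S^1,\dots,S^d:\mathbb R\to\mathbb R^n$ such that*

**(A0)** $S^k(0)=0$,

**(A1)** $\langle a^k,S^k(t)\rangle=t$,

**(A2)** *the axes are orthonormal,*

**(A3)** $\langle a^i,S^k(t)\rangle=0$ *for* $i<k$.

*Its scores $t_k$, residuals $r_k$ and residual errors $R_k$ are defined by $r_0(x)=x$ and*

$$t_k(x)=\langle a^k,r_{k-1}(x)\rangle,\qquad r_k(x)=r_{k-1}(x)-S^k(t_k(x)),\qquad R_k=\mathbb E\|r_k(X)\|^2 .$$

For a data set, $R_d$ is the total residual error of [8] divided by $N$. The recursion gives

$$t_k(x)=\langle a^k,x\rangle-\sum_{j<k}\langle a^k,S^j(t_j(x))\rangle,\qquad x-r_d(x)=\sum_{k=1}^dS^k(t_k(x)).\tag{1}$$

Hence $(t_j(x))_{j\le k}$ and $(\langle a^j,x\rangle)_{j\le k}$ are continuous functions of each other, and they vanish together.

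**Definition 2.2** *$R_d^*$ is the infimum of $R_d$ over all $d$-th iterated AAC models. $R_d^*(M)$ is the infimum over those whose restoration functions are cubic splines with at most $M$ freely placed knots. For a $d\times n$ matrix $A$, put*

$$\beta(A)=\mathbb E\big\|X-\mathbb E[X\mid AX]\big\|^2 .$$

*The matrix $A$ is called regular if it has rank $d$ and $\mathbb P(AX=0,\ X\ne0)=0$.*

Thus $\beta(A)$ is the least error of any reconstruction of $X$ from $AX$. By Fubini's theorem, almost every matrix is regular.

**Definition 2.3** *For a real $m>0$, $\mathcal P_m(n)$ is the class of centered laws carried by a set $K\subset\mathbb R^n$ which, for every $\delta\in(0,1]$, can be covered by at most $\delta^{-m}$ closed balls of radius $\delta$.*

After a change of scale, this class contains every centered law on a compact $m$-dimensional $C^1$ manifold, or on a Lipschitz image of $[0,1]^m$. For a curve, it is enough to divide by the length.

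The letters $c$ and $C$ denote positive constants that depend only on $m$ and $d$ and may change from line to line.

### 2.2 Approximation properties

The idea is to use the first $d-1$ iterations to write an address along the last axis. The last iteration then reads a table at that address.

#### 2.2.1 Look-up functions

**Definition 2.4** *A look-up function with $M$ knots is a map $H:\mathbb R^d\to\mathbb R^n$ of the form*

$$H(y)=g\Big(y_d+\sum_{k<d}s_k(y_k)\Big),\tag{2}$$

*where $s_k:\mathbb R\to\mathbb R$ and $g:\mathbb R\to\mathbb R^n$ are bounded cubic splines with at most $M$ knots that vanish at $0$.*

**Lemma 2.1** *Consider $J$ distinct compact boxes $Q=I_1\times\dots\times I_d$ such that, for each $k$, the $k$-th sides of any two boxes are equal or disjoint. Attach a vector $v_Q\in\mathbb R^n$ to each box, and suppose that one box contains the origin and carries the vector $0$. Then some look-up function with $4J$ knots equals $v_Q$ on each $Q$ and is bounded in norm by $\max\|v_Q\|$.*

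**Proof of Lemma 2.1:** The normalized primitive of a quadratic B-spline is a cubic spline with four knots that rises monotonically from $0$ to $1$ inside any prescribed interval. Consequently, constant values on at most $J$ disjoint compact intervals extend to a cubic spline with at most $4J$ knots, with values in their convex hull.

Number the distinct $k$-th sides $0,1,2,\dots$, and let $L$ exceed the diameter of the union of the $d$-th sides. For $k<d$, let $s_k$ equal $iLJ^{k-1}$ on side number $i$. The map $y\mapsto y_d+\sum_{k<d}s_k(y_k)$ sends $Q$ onto $I_d+L\nu$, where the integer $\nu$ determines $I_1,\dots,I_{d-1}$. These $J$ intervals are therefore disjoint, and we let $g=v_Q$ on the interval of $Q$. Finally, subtract $s_k(0)$ from $s_k$ and translate the argument of $g$ accordingly. Then $g(0)=H(0)=0$. □

#### 2.2.2 The associated model

**Lemma 2.2** *Let $A$ be a $d\times n$ matrix of rank $d$, let $\Pi$ be the orthogonal projection on its kernel, and let $H$ be a look-up function with $M$ knots. There is a $d$-th iterated AAC model, made of cubic splines with at most $M$ knots, such that*

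$$r_d(x)=\Pi\big(x-H(Ax)\big).$$

**Proof of Lemma 2.2:** Let $a^1,\dots,a^d$ be the Gram–Schmidt orthonormalization of the rows $\ell^1,\dots,\ell^d$ of $A$. Rescaling the coordinates preserves the form (2), so we may assume that $\langle\ell^k,a^k\rangle=1$. Let $(b^k)$ be the basis of the row space dual to $(\ell^k)$. Then $\langle a^i,b^k\rangle=0$ for $i<k$, $\langle a^k,b^k\rangle=1$, and $b^d=a^d$. The functions

$$S^k(t)=tb^k-s_k(t)a^d\quad(k<d),\qquad S^d(t)=ta^d+\Pi g(t)$$

thus satisfy **(A0)**–**(A3)**. With $y=Ax$, induction on $k<d$ gives $t_k=y_k$ and

$$r_k(x)=\Pi x+\sum_{i>k}y_ib^i+\sum_{j\le k}s_j(y_j)\,a^d .$$

Hence $t_d=y_d+\sum_{k<d}s_k(y_k)$ and $r_d(x)=\Pi x-\Pi g(t_d)$. □

#### 2.2.3 The best $d$-th iterated model

**Theorem 1** *AAC models have the following approximation properties.*

1. *For every $X$ and every $1\le d\le n$,*
$$R_d^*=\lim_{M\to\infty}R_d^*(M)=\inf_A\beta(A),$$
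*where $A$ ranges over all $d\times n$ matrices.*

2. *If $X$ is carried by a Borel set of zero $d$-dimensional Hausdorff measure, then $R_d^*=0$. If $X$ has a positive density on a compact orientable $C^1$ submanifold without boundary, of dimension $m\ge1$, then*
$$R_d^*=0\iff d\ge m+1 .$$

3. *Let $d\ge2$ and $0<m<d$. For all $n>d$ and $M\ge1$,*
$$c\,M^{-2\left(\frac1m-\frac1d\right)}\ \le\ \sup_{\mathcal P_m(n)}R_d^*(M)\ \le\ C\,M^{-2\left(\frac1m-\frac1d\right)} .$$
*The lower bound already holds for finite data sets.*

For example, any centered data set on a curve of length $L$ admits a second-iterated model with $R_2\le CL^2/M$, whatever $N$ and $n$ may be. The approximating sets are still $d$-dimensional manifolds by [8], since we do not leave the class of AAC models.

The proof rests on three further lemmas, established in the appendix.

**Lemma 2.3** *Let $Y\in\mathbb R^d$ and $Z\in\mathbb R^n$ be random vectors, with $Z$ square-integrable and $Z=0$ almost surely on $\{Y=0\}$. The infimum of $\mathbb E\|Z-H(Y)\|^2$ over all look-up functions is $\mathbb E\|Z-\mathbb E[Z\mid Y]\|^2$.*

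**Lemma 2.4** *Let $d\ge2$ and $\delta\in(0,1]$, and let the law of $X$ and the set $K$ be as in Definition 2.3. There are a regular matrix $A$ and a finite set $\mathcal C_0\subset\mathbb R^n$ such that $AK$ is covered by at most $C\delta^{-m}$ balls of radius $3\delta$, and*

$$\mathbb E\,\Delta(X)^2\le C\delta^{2(1-m/d)} .$$

*Here $\Delta(x)$ is the largest value of $\|q-x\|$ among the $q\in\mathcal C_0$ satisfying*

$$\|A(q-x)\|\le\min_{q'\in\mathcal C_0}\|A(q'-x)\|+2\delta .\tag{3}$$

**Lemma 2.5** *Let $n>d\ge2$, $M\ge2$, $\kappa=2/(2d-1)$ and $\omega=M^{-\kappa}$. There are $N\le CM$ points $x^i$ on the unit sphere of $\mathbb R^{d+1}\subset\mathbb R^n$, and $N'\le CM\log M$ points $z^j\in\mathbb R^{d+1}$, each within $\omega$ of some $x^i$, with the following property. Every $d$-th iterated AAC model made of cubic splines with at most $M$ knots satisfies $\|r_d(z^j)\|>\eta$ for at least $N'/16$ indices $j$. The number $\eta>0$ depends only on $d$.*

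**Proof of Theorem 1**

**1.** By (1), a model whose axes are the rows of $A$ has $R_d\ge\beta(A)$. Conversely, if $A$ is regular, Lemma 2.3 with $Y=AX$ and $Z=X$, followed by Lemma 2.2, gives $\lim_MR_d^*(M)\le\beta(A)$.

Now $\beta(A)$ is the infimum of $\mathbb E\|X-D(AX)\|^2$ over bounded continuous maps $D$, and each of these quantities is continuous in $A$. So $\beta$ is upper semicontinuous, and its infimum over the dense set of regular matrices is its overall infimum.

**2.** Theorem 1.4 of [3] states in particular that, for a probability measure on a Borel set of zero $d$-dimensional Hausdorff measure, almost every linear map $A:\mathbb R^n\to\mathbb R^d$ is injective on a Borel set of full measure. For such an $A$, the vector $X$ is a Borel function of $AX$. Thus $\beta(A)=0$, and $R_d^*=0$ by part 1. This covers the case $d\ge m+1$ for a manifold $K$.

Suppose now that $R_d^*=0$ for some $d\le m$. After adding zero rows, we obtain $m\times n$ matrices $A_j$ and bounded continuous maps $D_j$ with

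$$\mathbb E\|X-D_j(A_jX)\|^2\to0 .\tag{4}$$

Let $\mathcal J_A(x)$ be the determinant of $A$ restricted to the oriented tangent space of $K$ at $x$. A small perturbation of $A_j$ preserves (4) and ensures that $\mathcal J_{A_j}\not\equiv0$. By the Cauchy–Binet formula, all the $\mathcal J_A$ lie in one finite-dimensional space of continuous functions on $K$. Along a subsequence, $\varphi_j=\mathcal J_{A_j}/\max|\mathcal J_{A_j}|$ therefore converges uniformly to some $\varphi\not\equiv0$. Extend $\varphi$ to a bounded continuous function on $\mathbb R^n$.

Every smooth $m$-form on $\mathbb R^m$ is exact, so Stokes' theorem gives $\int_Kh(Ax)\mathcal J_A(x)\,d\mathrm{vol}=0$ for smooth $h$. By uniform approximation, this holds for continuous $h$. In particular,

$$\int_K\varphi\big(D_j(A_jx)\big)\,\varphi_j(x)\,d\mathrm{vol}=0 .$$

Since the density is positive, (4) implies that $D_j(A_jx)\to x$ in measure on $K$. Bounded convergence yields $\int_K\varphi^2\,d\mathrm{vol}=0$, a contradiction.

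**3.** *Upper bound.* Fix $\delta\in(0,1]$ and apply Lemma 2.4. Tile $\mathbb R^d$ by a grid of half-open cubes of diameter $\delta$, one of them centered at the origin. Keep this cube and those that meet $AK$, at most $C\delta^{-m}$ cubes in all. For each cube $Q$, choose $v_Q\in\mathcal C_0$ so that $Av_Q$ is closest to the center of $Q$. If $Ax\in Q$, the triangle inequality shows that $v_Q$ satisfies (3), so $\|x-v_Q\|\le\Delta(x)$.

To meet the hypotheses of Lemma 2.1, cut the cubes by the hyperplanes $y_k=\pm\theta$, with $\theta$ small. This multiplies their number by at most $3^d$. Reset the value of the central box to $0$, and shrink every side $[\alpha,\alpha')$ to $[\alpha,\alpha'-\gamma]$. Consider the event that $AX$ lies in no box, or lies in the central box while $X\ne0$. Since $A$ is regular, its probability tends to $0$ when $\gamma\to0$ and then $\theta\to0$. Both $X$ and the look-up function are bounded independently of $\gamma$ and $\theta$. Lemmas 2.1 and 2.2 therefore give a model with at most $C_1\delta^{-m}$ knots, where $C_1=C_1(m,d)$, and with

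$$R_d\le\mathbb E\,\Delta(X)^2+\delta^2\le C\delta^{2(1-m/d)} .$$

If $M\ge C_1$, take $\delta=(C_1/M)^{1/m}$. If $M<C_1$, take $S^k(t)=ta^k$. Then $R_d\le\mathbb E\|X\|^2\le1$, because $X$ is centered and $K$ lies in a ball of radius $1$.

*Lower bound.* As $R_d^*(1)\ge R_d^*(2)$, we may assume that $M\ge2$. Let $K_0=\{\pm z^j\}$, with the points of Lemma 2.5. We count the balls of radius $\delta$ needed to cover $K_0$.

- If $\delta\ge2$, one ball suffices.
- If $\omega\le\delta<2$, use either the balls centered at the $\pm x^i$ or a covering of the $\omega$-neighborhood of the sphere. Their number is at most
$$\min(2N,C\delta^{-d})\le(2N)^{1-m/d}(C\delta^{-d})^{m/d}\le CM^{1-m/d}\delta^{-m}.$$
- If $\delta<\omega$, use one ball per point. Since $\kappa>1/d$,
$$2N'\le CM\log M\le CM^{1-m/d+\kappa m}\le CM^{1-m/d}\delta^{-m}.$$

In all cases at most $\max(1,\Gamma\delta^{-m})$ balls are needed, with $\Gamma=CM^{1-m/d}$. Put $\rho=\Gamma^{-1/m}$. The data set formed by the $2N'$ points $\pm\rho z^j$ is centered, and its law belongs to $\mathcal P_m(n)$.

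Take any spline model with at most $M$ knots. Replacing $S^k(t)$ by $S^k(\rho t)/\rho$ gives another such model, with residual $r_d(\rho x)/\rho$. Lemma 2.5, applied to the latter, shows that the original model has

$$R_d\ge\eta^2\rho^2/32=c\,M^{-2(1/m-1/d)}$$

on our data set. □

### 2.3 Comparison of additive and composite models

An additive model reconstructs $x$ by $\sum_{k\le d}S^k(\langle a^k,x\rangle)$. Additivity is known to force an AAC model to agree with PCA in the span of its axes [8, 10]. The next result measures what additivity costs in accuracy, even when **(A0)**, **(A1)** and **(A3)** are dropped.

**Theorem 2** *For every $n\ge3$, there are a smooth simple closed curve in $\mathbb R^n$ and a number $c_n>0$ with the following property. If $X$ is uniform on the curve, then $R_2^*=0$, whereas*

$$\mathbb E\Big\|X-\sum_{k=1}^dS^k(\langle a^k,X\rangle)\Big\|^2\ge c_n$$

*for all $d<n$, all orthonormal axes and all $C^1$ functions $S^k$.*

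Obstructions to interpolation by ridge functions on unions of lines, for fixed directions, are studied in [1]. Here we need an estimate that is uniform in the directions.

**Lemma 2.6** *Let $(e_j)$ and $(a^k)$ be orthonormal bases of $\mathbb R^n$ with $|\langle e_1,a^k\rangle|\ge1/(2\sqrt n)$ for all $k$. Put $\theta=1/(2n^{3/2})$. Let $\Lambda$ be the union of a segment $z+[-2,2]e_1$ and of its translates by $\theta e_2,\dots,\theta e_n$. If*

$$\phi(x)=\langle a^n,x\rangle+\sum_{k<n}h_k(\langle a^k,x\rangle)$$

*with $h_k$ of class $C^1$, then $\int_\Lambda|\phi|$ is bounded below by a positive number depending only on $n$.*

**Proof of Theorem 2:** Take a finite $1/(2\sqrt n)$-net of the unit sphere. For each of its points $e_1$, complete $e_1$ to an orthonormal basis and form a set $\Lambda$, placing these sets far apart. Join the resulting disjoint segments into one smooth simple closed curve, and translate it so that $X$ is centered. Theorem 1 gives $R_2^*=0$.

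Given $d<n$ orthonormal axes, complete them to an orthonormal basis. A point of the net closest to $n^{-1/2}\sum_ka^k$ satisfies the hypothesis of Lemma 2.6. The component of the additive residual along $a^n$ has the form $\phi$. Lemma 2.6 and the Cauchy–Schwarz inequality conclude the proof. □

## 3 Implementation

### 3.1 Number of knots

By Theorem 1, a number of knots of order $\varepsilon^{-md/(d-m)}$ is necessary and sufficient to guarantee $R_d\le\varepsilon^2$ on $\mathcal P_m(n)$, for small $\varepsilon$. The first admissible dimension for integer $m$, namely $d=m+1$, requires of the order of $\varepsilon^{-m(m+1)}$ knots. Further iterations lower the exponent towards $m$.

### 3.2 Relation to the iterative algorithm

The algorithm of [8] fits one restoration function at a time, while Theorem 1 concerns functions chosen jointly. We do not claim that the stepwise algorithm attains these bounds, nor that the infima are attained. In the models of Lemma 2.2, the intermediate errors $R_1,\dots,R_{d-1}$ may be large.

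This last drawback disappears at the price of one more iteration when the data do not span the space. That is the case whenever $N\le n$, and it can always be arranged by appending a zero coordinate.

**Proposition 3.1** *Suppose that $X$ lies in the hyperplane orthogonal to a unit vector $e$. Consider any $d$-th iterated AAC model in this hyperplane, with finite errors $R_k$, whose axes are the rows of a regular matrix $A$. For every $\varepsilon>0$, one can change its restoration functions by less than $\varepsilon$ in uniform norm and add an iteration with axis $e$, so that the new errors satisfy*

$$R_k\le\tilde R_k\le R_k+\varepsilon\quad(k\le d),\qquad\tilde R_{d+1}\le\min\big(R_d,\ \beta(A)+\varepsilon\big).$$

**Proof of Proposition 3.1:** Put $Y=(t_1(X),\dots,t_d(X),0)$ and $Z=r_d(X)$. By (1), $Y$ and $AX$ generate the same $\sigma$-field, $X-Z$ is a function of $Y$, and $Z=0$ almost surely on $\{Y=0\}$. Lemma 2.3, in dimension $d+1$, provides $s_1,\dots,s_d$ and $g$ with

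$$\mathbb E\Big\|Z-g\Big(\sum_{k\le d}s_k(t_k(X))\Big)\Big\|^2\le\beta(A)+\varepsilon .$$

Replace $g$ by $0$ if this lowers the left side. Let $\Pi$ be the projection on the orthogonal complement of $a^1,\dots,a^d,e$, and set

$$\tilde S^k=S^k-\theta s_ke\quad(k\le d),\qquad\tilde S^{d+1}(t)=te+\Pi g(t/\theta).$$

Assumptions **(A0)**–**(A3)** hold, the first $d$ scores are unchanged, and $\tilde r_k=r_k+\theta\sum_{j\le k}s_j(t_j)\,e$. By **(A1)** and **(A3)**, $\Pi r_d(X)=r_d(X)$. Hence $\tilde r_{d+1}=\Pi\big(r_d-g(\sum_ks_k(t_k))\big)$ at $X$. The $s_k$ are bounded, so any small enough $\theta>0$ works. □

In particular, let $X\not\equiv0$ lie on an $m$-dimensional $C^1$ manifold in such a hyperplane, with $m+2\le n$. Start from $m+1$ generic axes and $S^k(t)=ta^k$. Then $\beta(A)=0$ and the errors decrease strictly. Proposition 3.1 yields a model whose errors still decrease at every iteration and for which $R_{m+2}$ is arbitrarily small.

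## 4 Conclusion

In mean square, the restriction of AAC models to functions of one variable costs nothing: they are as accurate as arbitrary reconstructions from the same number of linear measurements. On a closed orientable manifold, exactly $m+1$ iterations are needed for arbitrary accuracy. The worst-case trade-off between iterations and knots is determined up to constants that do not depend on the ambient dimension. Whether an efficient fitting algorithm attains this trade-off with a prescribed projection index remains open.

## Appendix: Proof of Lemmas

### Proof of Lemma 2.3

Write $\mathbb E[Z\mid Y]=h_0(Y)$. The hypothesis allows us to take $h_0(0)=0$, and it suffices to approximate $h_0$ in $L^2(\mathbb P_Y)$ by look-up functions.

Approximate $h_0$ in $L^2(\mathbb P_Y+\delta_0)$ by a continuous function with compact support, and subtract its value at $0$. This gives a bounded, uniformly continuous $h$ with $h(0)=0$, as close to $h_0$ in $L^2(\mathbb P_Y)$ as we wish.

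Take a grid of half-open cubes on which $h$ oscillates by less than $\varepsilon$, one of them centered at the origin. Keep this cube and finitely many others, and shrink their sides slightly to compact intervals, so that the resulting boxes contain $Y$ with probability at least $1-\varepsilon$. Attach to each box the value of $h$ at one of its points, using the origin for the central box. Lemma 2.1 gives $H$ with

$$\mathbb E\|h(Y)-H(Y)\|^2\le\varepsilon^2+4\varepsilon\sup\|h\|^2 .$$

Let $\varepsilon\to0$. □

### Proof of Lemma 2.4

For $j\ge0$, let $\mathcal C_j$ be the set of centers of at most $2^{jm}\delta^{-m}$ balls of radius $2^{-j}\delta$ that cover $K$ and each meet $K$. Let $A$ have independent standard Gaussian entries. It is almost surely regular.

*Covering of $AK$.* Each $q\in\mathcal C_j$ with $j\ge1$ has a parent $q'\in\mathcal C_{j-1}$ such that $\|q-q'\|\le3\cdot2^{-j}\delta$. Call $q$ marked if $\|A(q-q')\|>2^{-j/2}\delta$, and mark all the points of $\mathcal C_0$ as well. If $G$ is standard Gaussian in $\mathbb R^d$, the expected number of marked points is at most

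$$\delta^{-m}\Big(1+\sum_{j\ge1}2^{jm}\,\mathbb P\big(\|G\|>2^{j/2}/3\big)\Big)\le C\delta^{-m}.$$

Starting from any center $q$, follow parents until a marked point $q^*$ is reached. Then $\|A(q-q^*)\|\le\delta\sum_{j\ge1}2^{-j/2}<3\delta$. Every point of $K$ is a limit of centers. So the closed balls of radius $3\delta$ around the images of the marked points, which are almost surely finite in number, cover $AK$.

*Estimate of $\Delta$.* Fix $x\in K$ and $q_0\in\mathcal C_0$ such that $w=q_0-x$ has norm at most $\delta$. Let $q\in\mathcal C_0$ be such that $v=q-x$ has norm greater than $2\delta$. Write $w=\alpha v+w'$ with $w'\perp v$, so that $|\alpha|\le1/2$ and $\|w'\|\le\delta$. If $q$ satisfies (3), then $\|Av\|\le\|Aw\|+2\delta$, whence

$$\|Av\|\le2\|Aw'\|+4\delta .$$

The vector $Av$ is independent of $Aw'$, and its density is at most $\|v\|^{-d}$. The probability of (3) is therefore at most

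$$C\|v\|^{-d}\,\mathbb E\big(2\|Aw'\|+4\delta\big)^d\le C\delta^d\|v\|^{-d}.$$

Multiplying by $\|v\|^d$ and summing over $q$, we find that the expectation of $\Delta(x)^d$ with respect to $A$ is at most $(2\delta)^d+C\delta^d\delta^{-m}\le C\delta^{d-m}$.

Integrate with respect to the law of $X$. By Markov's inequality, some regular $A$ has both at most $C\delta^{-m}$ marked points and $\mathbb E\,\Delta(X)^d\le C\delta^{d-m}$. Since $d\ge2$, Jensen's inequality concludes. □

### Proof of Lemma 2.5

We use two classical results.

**(W)** [17, 15] Any $s\ge1$ polynomials of degree at most $D\ge1$ in $p$ real variables take at most $(C_0Ds)^p$ sign vectors in $\{-1,0,1\}^s$, where $C_0$ is an absolute constant.

**(VC)** [7, Theorem 12.5] Suppose that a family of sets cuts at most $T(h)$ subsets out of any $h$ points. For $h$ independent points with law $\mu$, the probability that the empirical frequency of some set $B$ of the family differs from $\mu(B)$ by more than $\varepsilon$ is at most $8T(h)e^{-h\varepsilon^2/32}$.

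The families below are semialgebraic, so no measurability issue arises in (VC).

Let $\pi$ be the orthogonal projection on $\mathbb R^{d+1}$. Given a model, choose an orthonormal basis $(u_1,\dots,u_{d-1},u,v)$ of $\mathbb R^{d+1}$ such that $\pi a^1,\dots,\pi a^{d-1}$ lie in the span of the $u_k$, and $\pi a^d\perp v$. Put $y(x)=(\langle u_k,x\rangle)_{k<d}$. By (1), for $x\in\mathbb R^{d+1}$ we have $\langle v,r_d(x)\rangle=\langle v,x\rangle-f(x)$, where

$$f(x)=b(y(x))+g\big(\lambda\langle u,x\rangle+s(y(x))\big).\tag{5}$$

Here $\lambda\in\mathbb R$, the functions $b$ and $s$ are continuous, and $g=\langle v,S^d\rangle$ is a real cubic spline with at most $M$ knots.

We first treat the case where $b$ and $s$ are step functions with few values. We then reduce the general case to it by thickening the points, and finally return to a finite set.

**Step 1: coarse pairs.** Let $\gamma\in(0,1)$ be a number depending only on $d$, to be fixed in Step 2. Call $(v,f)$ a *coarse pair* if $f$ has the form (5) for some orthonormal basis ending with $v$, some $\lambda$, and some cubic spline $g$ with at most $M$ knots, and if $b$ and $s$ are now constant on each cell of some translate of the cubic grid of mesh $\gamma\omega$ in $\mathbb R^{d-1}$.

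Let $\sigma$ be the uniform law on the unit sphere $\mathbb S$ of $\mathbb R^{d+1}$, and choose $\eta>0$ with $\sigma(|x_1|>\eta)\ge2/3$. To a coarse pair, attach the set

$$B=\{x\in\mathbb S:\ \langle v,x\rangle>\eta,\ f(x)\le0\}\cup\{x\in\mathbb S:\ \langle v,x\rangle<-\eta,\ f(x)>0\}.$$

The reflection along $v$ leaves $f$ unchanged, so $\sigma(B)\ge1/3$. On $B$ we have $|\langle v,x\rangle-f(x)|>\eta$.

Let us count the subsets that these sets cut out of $h\ge M$ points $\xi^i\in\mathbb S$. Call *outer parameters* the basis, $\lambda$, the translation of the grid (taken within one cell), and the values of $b$ and $s$ on the cells that can meet the unit ball. Their number is $p\le CM^{\kappa(d-1)}$. We record the following data in turn.

(a) The cell containing each $y(\xi^i)$, and the position of each $\langle v,\xi^i\rangle$ relative to $\pm\eta$. These are determined by the signs of at most $Ch/\omega\le Ch^2$ affine functions of the outer parameters.

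(b) The order of the numbers $\tau_i=\lambda\langle u,\xi^i\rangle+s(y(\xi^i))$. Given (a), the $\tau_i$ and the $b_i=b(y(\xi^i))$ are polynomials of degree at most $2$ in the outer parameters, so $h^2$ signs suffice.

(c) The division of this ordered list by the knots of $g$ into $M+1$ consecutive, possibly empty, blocks of sizes $h_0,\dots,h_M$. There are at most $\binom{h+M}M$ choices.

(d) Five equations for each block, chosen as follows. On a block, $f(\xi^i)=\langle w,\zeta_i\rangle$ for some $w\in\mathbb R^5$, where $\zeta_i=(1,\tau_i,\tau_i^2,\tau_i^3,b_i)$. A positive multiple of $w$ solves the system

$$\langle w,\zeta_i\rangle\ge1\ \text{ if }f(\xi^i)>0,\qquad\langle w,\zeta_i\rangle\le0\ \text{ otherwise.}$$

Intersect the solution set with a closed orthant that meets it. The resulting polyhedron contains no line, so it has a vertex $w^*$. This vertex is the unique solution of five equations taken among $\langle w,\zeta_i\rangle=0$, $\langle w,\zeta_i\rangle=1$ and $w_j=0$. For block $l$, there are at most $(2h_l+5)^5$ choices.

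(e) The signs of the $\langle w^*,\zeta_i\rangle$, which tell whether $f(\xi^i)>0$. Given (a)–(d), Cramer's rule expresses each of these numbers as a quotient of polynomials of bounded degree in the outer parameters. Its sign is that of the product of the two polynomials.

These data determine the subset cut out by $B$. By (W) and the inequality of arithmetic and geometric means,

$$T(h)\le(Ch)^{Cp}\,(Ch/M)^{CM}.$$

Since $\kappa(d-1)<1$, we have $p\log M\le CM$, and so $T(h)\le(Ch/M)^{CM}$. Apply (VC) with $\varepsilon=1/6$ and with $h=N$ a large enough constant multiple of $M$. We obtain $x^1,\dots,x^N\in\mathbb S$ such that

$$\text{every coarse pair has }|\langle v,x^i\rangle-f(x^i)|>\eta\text{ for at least }N/6\text{ indices }i.\tag{6}$$

**Step 2: thickening.** Let $V=x^I+W$, where $I$ is uniform on $\{1,\dots,N\}$, and $W$ is independent of $I$ and uniform on the ball of radius $\omega$ centered at the origin of $\mathbb R^{d+1}$. Fix a model, with its basis and its function $f$, and put

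$$B'=\{x\in\mathbb R^{d+1}:\ \|\pi r_d(x)\|>\eta\}.$$

Draw a uniformly random translate of the grid, independently of $(I,W)$. Let $\hat x$ be obtained from $x$ by moving $y(x)$ to the lowest corner of its cell, without changing $\langle u,x\rangle$ and $\langle v,x\rangle$. For each fixed grid and each fixed $w$, the function

$$x\mapsto f\big(\widehat{x+w}\big)-\langle v,w\rangle$$

forms a coarse pair with $v$. Averaging (6) therefore gives $\mathbb P(\hat V\in B')\ge1/6$.

The displacement $\hat V-V$ is independent of $(I,W)$, and its norm is at most $\sqrt d\,\gamma\omega$. Translating the law of $W$ by such a vector changes the probability of any set by at most $\gamma$ times a constant that depends only on $d$. Fix $\gamma$ so that this change is at most $1/24$. Then $\mathbb P(V\in B')\ge1/8$ for every model.

**Step 3: sampling.** By (1), the set $B'$ is determined by the vectors $\pi a^k$, the knots, and the coefficients of the splines $\langle a^k,S^j\rangle$ and $\pi S^k$. These are at most $CM$ real parameters, whatever $n$ may be.

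Take $h\ge M$ points. Once we know in which knot intervals $t_1,\dots,t_{k-1}$ fall at every point, the values of $t_k$ are polynomials of degree at most $C$ in the parameters. Locating them among the knots of $S^k$ takes $hM$ signs. After $d$ such rounds, membership in $B'$ takes $h$ more signs. By (W), the sets $B'$ have $T(h)\le(Ch)^{CM}$.

Apply (VC) to the law of $V$, with $\varepsilon=1/16$ and $h=N'=\lceil CM\log M\rceil$ for a large enough $C$. We obtain points $z^1,\dots,z^{N'}$ in the support of $V$ such that every set $B'$ contains at least $N'/16$ of them. □

### Proof of Lemma 2.6

Put $h_n(t)=t$, $\alpha_{jk}=\langle e_j,a^k\rangle$ and $F_k(\tau)=h_k'(\langle a^k,z+\tau e_1\rangle)$, so that $F_n\equiv1$. Define

$$f_1(\tau)=\frac{d}{d\tau}\phi(z+\tau e_1),\qquad f_j(\tau)=\frac{\phi(z+\tau e_1+\theta e_j)-\phi(z+\tau e_1)}{\theta}\quad(j\ge2).$$

Then $f_1=\sum_k\alpha_{1k}F_k$ and, for $j\ge2$,

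$$f_j(\tau)=\sum_k\alpha_{jk}\int_0^1F_k\big(\tau+s\theta\alpha_{jk}/\alpha_{1k}\big)\,ds .$$

Thus $f_j=\sum_k\mu_{jk}*F_k$, where the signed measure $\mu_{jk}$ has total mass $\alpha_{jk}$, total variation at most $1$, and support in $[-1/n,1/n]$.

Compactly supported measures form a commutative algebra under convolution. Let $\nu_j$ be the cofactor of the entry $(j,n)$ of the matrix $(\mu_{jk})$ in this algebra. It is supported in $[-1,1]$ and has total variation at most $(n-1)!$. Since total mass is multiplicative, expansion of the determinant gives

$$\sum_j\nu_j*f_j=\det(\mu_{jk})*F_n=\det(\alpha_{jk})=\pm1 .$$

Integrate this identity against a fixed smooth function with integral $1$ and support in $(-1,1)$. We obtain $\sum_j\int f_j\psi_j=\pm1$, where the $\psi_j$ are smooth, supported in $(-2,2)$, and bounded in $C^1$ norm by a number depending only on $n$. After an integration by parts in the term $j=1$, the left side is at most $C_n\int_\Lambda|\phi|$ in absolute value, where $C_n$ depends only on $n$. □
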